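# Asymptotic equipartition and large deviations for networked structures with an excluded minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We define an entropy $h$ for local limits of coloured graphs with an excluded minor, such as trees or planar graphs. It accounts for the links as well as the colours. For every infinite ergodic limit whose root degree satisfies $\mathbb E[\deg\log\deg]<\infty$, we prove an almost sure Shannon–McMillan–Breiman theorem along every stationary nested exhaustion by connected sets. This moment condition is sharp. Without any moment condition, we show that $h$ is the exponential growth rate of the number of unlabelled graphs in a proper minor-closed class that approximate a given local limit of that class. In particular, the rate does not depend on the class. We deduce a large deviation principle for the empirical neighbourhood measure of labelled and unlabelled random graphs from every such class containing all paths. We also obtain a polynomial-time universal code of rate $h$.

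## 1. Introduction

The Shannon–McMillan–Breiman theorem, or asymptotic equipartition property (AEP), holds for every stationary ergodic sequence over a finite alphabet. It extends to random fields on amenable groups [OW, Li], and further along hyperfinite exhaustions [NP]. In these theorems the message consists of symbols placed on a given geometry. In a tree or a network, the geometry is itself part of the message.

Doku-Amponsah [DA] proved AEPs for two sources of the latter kind, multitype Galton–Watson trees and coloured random graphs. In both, the probability of a message is an explicit product. The AEP then follows from a large deviation principle (LDP) for an empirical measure, due for trees to Dembo, Mörters and Sheffield [DMS]. This leaves open what happens for a general stationary source, where there is no product formula.

Two lines of work bear on this question. Bordenave and Caputo [BC] proved an LDP for the empirical neighbourhood measure of sparse random graphs, and Delgosha and Anantharam [DeA] showed that the resulting entropy is attained by a universal code. That entropy is $-\infty$ unless the local limit is a tree, so it does not measure lattices or planar networks with short cycles.

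The second line concerns minor-closed classes. Here one knows exponential bounds on the number of graphs [NSTW, DN], growth constants for addable classes [MSW], and, for planar graphs, codes that are optimal in the worst case [HKL]. For planar graphs and subcritical classes, exact decompositions give limit laws and local limits [GN, GW, St]. We know of no published LDP for the local structure, even for uniform planar graphs.

In this paper we develop the theory for an arbitrary excluded minor. There are three main results.

- The almost sure AEP holds for every infinite ergodic local limit with $\mathbb E[\deg\log\deg]<\infty$, and no weaker moment suffices (Theorems 2.1 and 2.2).
- The same entropy counts the graphs with given local statistics, in any proper minor-closed class in which these statistics can be approached. For classes containing all paths this gives an LDP, and an AEP for Gibbs sources outside a countable set of temperatures (Theorems 2.3 and 2.4).
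- One polynomial-time code attains this entropy without knowing the source or the excluded minor (Theorem 2.5).

Several tools are borrowed. Recursive division by separators and its use in coding come from [Fr, HKL, DN]. Repeating a patch along a chain inside a minor-closed class appears in extremal work of Kapadia and Norin [KN]. The local partition in Lemma 3.7 is a variant of that in [HKNO], used in the spirit of [NS]. The final covering argument is modelled on [OW].

### 1.1 A model for networked structures

Fix a finite colour set $\mathcal X$. Graphs are simple, every vertex has a colour, and isomorphisms preserve colours. Let $\mathcal G$ be a proper minor-closed class, so that $K_t\notin\mathcal G$ for some $t$. Membership of $\mathcal G$ ignores colours.

Let $\mathcal G_n$ be the set of isomorphism classes of coloured $n$-vertex graphs in $\mathcal G$. For $\theta\in\{0,1\}$ and $A\subset\mathcal G_n$, put
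$$w_\theta(A)=\sum_{x\in A}|\operatorname{Aut}x|^{-\theta}.$$
Thus $w_0$ counts unlabelled graphs and $n!\,w_1$ counts labelled ones.

One vertex may be adjacent to a positive fraction of the others, and the limit objects must allow for this. A *network* $N$ is a countable coloured graph whose vertices are either *ordinary* or *hubs*. The ordinary vertices have finite degree and induce a non-empty connected graph. The hubs are pairwise non-adjacent, and each has an ordinary neighbour. We write $|N|$ for the number of ordinary vertices. A finite network is called a *piece*, and its *type* is its isomorphism class.

Let $o$ be an ordinary vertex, the *root*. Let $U_r(o)$ be the set of vertices joined to $o$ by a path with at most $r$ vertices, all of them ordinary and of degree at most $r$. Then $|U_r(o)|\le r^r$, and $v\in U_r(o)$ if and only if $o\in U_r(v)$. The *view* $B_r(N,o)$ consists of the marked set $U_r(o)$, rooted at $o$, together with all edges meeting it and their endpoints.

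There are finitely many possible views for each $r$, and $B_{r+1}$ determines $B_r$. Their inverse limit is a compact metrizable space. It consists of the rooted networks and one extra point, whose views are all empty. Measures on this space carry the weak topology, and we put
$$\|\mu-\nu\|_r=\sum_b|\mu(B_r=b)-\nu(B_r=b)|.$$

The *empirical neighbourhood measure* of $x\in\mathcal G_n$ is $L_x=\frac1n\sum_v\delta_{(x,v)}$, where $(x,v)$ is the component of $v$, with no hubs. Let $\mathcal M(\mathcal G)$ be the compact set of limits of $L_{x_j}$ with $x_j\in\mathcal G$ and $|x_j|\to\infty$. These are Benjamini–Schramm limits [BS] in which vertices of diverging degree have become hubs.

Average degrees in $\mathcal G$ are bounded. Hence every $\mu\in\mathcal M(\mathcal G)$ lives on rooted networks and has $\mathbb E\deg o<\infty$. It is also *stationary*, or unimodular [AL]: for measurable $F\ge0$,
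$$\mathbb E\sum_vF(N,o,v)=\mathbb E\sum_vF(N,v,o),\tag{1.1}$$
where the sums run over ordinary vertices. Indeed, when $F$ depends on a view and is supported on $v\in U_r(o)$, both sides are continuous in $\mu$. A monotone class argument then shows that (1.1) passes to weak limits. We call $\mu$ *ergodic* if every event that does not depend on the position of the root has probability $0$ or $1$.

### 1.2 A model for hierarchical structures

A finite connected set of ordinary vertices *spans* the piece induced by the set and its adjacent hubs. We often identify the set with this piece.

A *tiling* $\Pi$ of $\mu$ is a random partition of the ordinary vertices into finite connected sets, such that (1.1) holds for the network decorated with $\Pi$. Let $\partial\Pi$ be the expected number of ordinary neighbours of $o$ outside its tile $T(o)$. Let $P_\Pi$ be the law of the type of $T(o)$, and put
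$$J_\Pi=-\frac{\log P_\Pi(T(o))}{|T(o)|}.$$

A *hierarchy* on $\mu$ is a random family of finite connected sets of ordinary vertices, again stationary jointly with the network. Any two members must be nested or disjoint, and every finite set of ordinary vertices must lie in some member. If $N$ is infinite, the members containing $o$ form a chain $T_1\subsetneq T_2\subsetneq\cdots$. We write $P_k$ for the law of the type of $T_k$.

### 1.3 The entropy

For a non-negative summable function $\lambda$ on types, put $\|\lambda\|=\sum_T\lambda(T)$ and
$$\mu_\lambda=\sum_T\lambda(T)\sum_{v\in T\text{ ordinary}}\delta_{(T,v)},\qquad
S_\theta(\lambda)=\sum_T\lambda(T)\Big[\log\frac{\|\lambda\|}{\lambda(T)}-\theta\log|\operatorname{Aut}T|\Big].$$

Let $\mu^\infty$ be the restriction of $\mu$ to infinite networks. Call a piece *admissible* if, on an event of positive $\mu^\infty$-measure, it embeds in $N$ as a subgraph. Embeddings preserve colours and the distinction between ordinary vertices and hubs. A *dictionary* is a function $\lambda$ supported on finitely many admissible types. Define
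$$h_\theta(\mu)=\lim_{r\to\infty}\ \sup\Big\{S_\theta(\lambda):\ \lambda\text{ a dictionary},\ \|\lambda\|\le\tfrac1r,\ \|\mu_\lambda-\mu^\infty\|_r\le\tfrac1r\Big\},\tag{1.2}$$
except that $h_1(\mu)=-\infty$ if $\mu\ne\mu^\infty$. The suprema decrease with $r$, and the definition does not mention $\mathcal G$. We write $h=h_0$.

Section 2 states the results and gives examples. Section 3 proves the counting theorem first and derives the other results from it.

## 2. Statement of main results

### 2.1 Asymptotic equipartition properties

**Theorem 2.1.** *Suppose that $\mu\in\mathcal M(\mathcal G)$ lives on infinite networks and that $\mathbb E[\deg o\,\log\deg o]<\infty$.*

*(i) For every sequence of tilings with $\partial\Pi_k\to0$, we have $\mathbb EJ_{\Pi_k}\to h(\mu)$.*

*(ii) If $\mu$ is ergodic, then also $J_{\Pi_k}\to h(\mu)$ in $L^1$.*

*(iii) If $\mu$ is ergodic, then for every hierarchy,*
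$$\lim_{k\to\infty}-\frac{1}{|T_k|}\log P_k(T_k)=h(\mu)\qquad\text{almost surely.}$$

So a block of $n$ units from such a source, links included, carries about $n\,h(\mu)/\log2$ bits.

**Trees.** In a one-ended tree, the sets formed by a vertex and all its descendants are a hierarchy. Part (iii) therefore applies to every stationary ergodic one-ended coloured tree satisfying the moment condition, along the subtrees of the successive ancestors of the root. No branching or Markov property is needed. The remark after (3.5) shows that such a law is a limit of finite forests.

**Sequences and images.** For a stationary colouring of $\mathbb Z$ or $\mathbb Z^2$, tile by randomly shifted boxes. A type determines the colouring of a box up to at most eight symmetries. By (i), $h$ is the classical entropy rate.

The moment condition has no counterpart in the classical theorem, but it cannot be weakened.

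**Theorem 2.2.** *Let $\psi\ge0$ satisfy $\psi(d)=o(\log d)$. There are an infinite ergodic limit of three-coloured planar graphs with $\mathbb E[\deg o\;\psi(\deg o)]<\infty$, and a hierarchy on it, for which the sequence in Theorem 2.1(iii) almost surely does not converge.*

### 2.2 Large deviation principles

The remaining results need neither ergodicity nor a moment condition. Put
$$\mathcal G_n(\mu,r)=\{x\in\mathcal G_n:\|L_x-\mu\|_r\le r^{-3}\}.$$

**Theorem 2.3.** *For every proper minor-closed class $\mathcal G$, every $\mu\in\mathcal M(\mathcal G)$ and $\theta\in\{0,1\}$,*
$$\lim_{r\to\infty}\liminf_{n\to\infty}\tfrac1n\log w_\theta(\mathcal G_n(\mu,r))=\lim_{r\to\infty}\limsup_{n\to\infty}\tfrac1n\log w_\theta(\mathcal G_n(\mu,r))=h_\theta(\mu).$$

Thus a class that contains a single sequence converging to $\mu$ contains, on the exponential scale and at every large size, as many approximations of $\mu$ as any larger proper minor-closed class.

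Let $\Psi$ be a continuous function on the closure of $\{L_x:x\in\mathcal G\}$, and let $\beta\in\mathbb R$. The *Gibbs source* $X_n$ has a law $Q_n$ proportional to $e^{n\beta\Psi(L_x)}$ on the coloured $n$-vertex graphs of $\mathcal G$. These are taken unlabelled if $\theta=0$ and labelled if $\theta=1$. The case $\beta=0$ is the uniform random graph.

**Theorem 2.4.** *Suppose that $\mathcal G$ contains all paths, and put*
$$p(\beta)=\max_{\mu\in\mathcal M(\mathcal G)}\{h_\theta(\mu)+\beta\Psi(\mu)\}.$$

*(i) The measures $L_{X_n}$ satisfy an LDP with speed $n$. The good rate function is $p(\beta)-\beta\Psi-h_\theta$ on $\mathcal M(\mathcal G)$ and $\infty$ elsewhere.*

*(ii) Suppose that $p$ is differentiable at $\beta$, which excludes at most countably many values. Then*
$$-\tfrac1n\log\big((n!)^\theta Q_n(X_n)\big)\longrightarrow p(\beta)-\beta p'(\beta)\quad\text{in probability},$$
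*and the limit equals $h_\theta(\mu)$ for every maximizer $\mu$.*

We make no claim of equipartition at the exceptional values of $\beta$. As a by-product, the total mass $w_\theta(\mathcal G_n)$ has an exponential growth rate; compare [BNW].

**Coloured planar graphs.** Give a planar graph the weight $\prod_va(x(v))\prod_{uv\in E}c(x(u),x(v))$, where $x(v)$ is the colour of $v$, and $a,c$ are positive with $c$ symmetric. This includes the Ising and Potts models on a random planar graph. Such weights are Gibbs sources. To see this, charge each edge equally to its endpoints of degree at most $r$. The charge of a vertex is a function of its view, and only $O(n/r)$ edges are missed, uniformly over the class.

The same argument shows that the colour and pair frequencies studied in [DA] are continuous functions of $L_x$. They therefore satisfy an LDP in this model too.

### 2.3 Universal coding

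**Theorem 2.5.** *There is a binary code for coloured graphs up to isomorphism, with polynomial-time encoder and decoder, whose length $\ell(x)$ has the following property. If $x_j$ lie in some proper minor-closed class, $|x_j|\to\infty$ and $L_{x_j}\to\mu$, then*
$$\limsup_{j\to\infty}\frac{\ell(x_j)}{|x_j|}\le\frac{h(\mu)}{\log2}.$$
*Conversely, for every code and every $\mu\in\mathcal M(\mathcal G)$, there are $x_n\in\mathcal G_n$ with $L_{x_n}\to\mu$ whose code lengths are at least $n\,h(\mu)/\log2-o(n)$.*

## 3. Proof of main results

Throughout, $K_t\notin\mathcal G$, and $C$ denotes constants depending only on $t$ and $|\mathcal X|$. We use four known facts.

**(F1)** A $K_t$-minor-free graph on $n$ vertices has at most $Cn$ edges [Ma]. By degeneracy, it has at most $Cn$ non-empty cliques.

**(F2)** Its vertex set is a union $A\cup B$, with no edge between $A\setminus B$ and $B\setminus A$, such that $|A\cap B|\le C\sqrt n$ and $|A\setminus B|,|B\setminus A|\le2n/3$. Given any graph, a polynomial-time algorithm finds such a pair or a $K_t$ minor [AST].

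**(F3)** For each $b$, the graphs with $b$ numbered terminal vertices fall into finitely many classes with the following property. If such a graph is glued to any other graph along its terminals, replacing it by a member of its class does not affect membership of $\mathcal G$. This follows from the finiteness of the list of excluded minors [RS] and the recognizability of monadic second-order properties [Co].

**(F4)** Every infinite vertex set in a connected locally finite graph contains the teeth of a comb [Di, Lemma 8.2.2]. A *comb* is a ray together with infinitely many disjoint finite paths, possibly trivial, each meeting the ray exactly in its first vertex. The *teeth* are the last vertices of these paths.

### 3.1 Some useful lemmas

**Lemma 3.1.** *Let $Y$ be a vertex set in a $K_t$-minor-free graph, and consider a family of disjoint connected sets outside $Y$. At most $C|Y|$ of them have $t$ or more neighbours in $Y$. They have at most $C(|Y|+1)$ distinct neighbourhoods in $Y$.*

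**Proof.** Take the sets in turn. If a set has two neighbours in $Y$ that are not yet adjacent, use it to create an edge between them. The final graph on $Y$ is a minor of the original, so at most $C|Y|$ sets are used. The neighbourhood of each unused set is a clique of the final graph, and so has fewer than $t$ vertices. Now apply (F1). ∎

**Lemma 3.2.** *Let $K\ge K_0(t)$. Every $K_t$-minor-free graph on $n$ vertices is the union of a list of edge-disjoint subgraphs, called regions, each with at most $K$ vertices and with total size at most $n+Cn/\sqrt K$. There are at most $1+Cn/K$ regions.*

*However the vertices within each region are numbered, $C(1+n/\sqrt K)\log K$ bits suffice to record the sizes of the regions and which numbered vertices coincide.*

**Proof.** Recursively split each subgraph with $a>K$ vertices by (F2), giving the edges inside $A\cap B$ to the first part. For large $K_0$, both parts have between $a/3$ and $3a/4$ vertices. Their sizes sum to at most $a(1+C/\sqrt a)$.

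Along any branch of the recursion, these factors have product at most $1+C/\sqrt K\le2$. Hence every antichain of the recursion tree has total size at most $n(1+C/\sqrt K)$. This gives the first assertions. It also shows that the regions below a node of size $a$ have total size at most $2a$.

At that node, record for each vertex of $A\cap B$ one position on each side where it occurs. Together with the sizes, this takes $C\sqrt a\log a$ bits. By induction, these pairs generate all coincidences. The nodes with $K(4/3)^i<a\le K(4/3)^{i+1}$ form an antichain, so there are at most $2n/(K(4/3)^i)$ of them. Summing over $i$ gives the bound. ∎

Taking $K=K_0$ shows that there are at most $C^n$ coloured $K_t$-minor-free graphs on $n$ vertices. Gibbs' inequality gives $S_0(m)\le\sum_T m(T)\log(1/q(T))$ for every subprobability $q$. So, if $v(T)$ counts all vertices of $T$ and $m$ lives on $K_t$-minor-free pieces,
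$$S_\theta(m)\le S_0(m)\le C\sum_Tm(T)v(T).\tag{3.1}$$

Say that $(x_j,D_j)$ *approximates* $\mu$ if $x_j\in\mathcal G_{n_j}(\mu,D_j)$ and $n_j,D_j\to\infty$. If $x_j\in\mathcal G$, $|x_j|\to\infty$ and $L_{x_j}\to\mu$, this holds for some slowly growing $D_j$. A statement that holds eventually along every approximating sequence holds for all $x\in\mathcal G_n(\mu,D)$ once $n$ and $D$ are large. We use this uniformity without further comment.

Let $Y_j$ be the set of vertices of degree greater than $D_j$, so that $|Y_j|=o(n_j)$. We regard each component of $x_j-Y_j$ as a network whose hubs are its neighbours in $Y_j$. Two components are *twins* if they are isomorphic by a map fixing $Y_j$ pointwise. The *$s$-ball* of an ordinary vertex is the rooted piece spanned by the vertices within distance $s$ of it in the ordinary part.

**Lemma 3.3.** *Let $(x_j,D_j)$ approximate $\mu$.*

*(a) The $s$-ball of a uniform vertex converges in total variation to the $s$-ball under $\mu$. If a property of the $s$-ball has positive $\mu$-probability, then for some $c>0$ and all large $j$ it holds for $cn_j$ balls of bounded size with disjoint ordinary parts.*

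*(b) For $\varphi(d)=d$ or $\varphi(d)=d\log d$, and every $\Delta$,*
$$\frac1{n_j}\sum_{v\notin Y_j,\ \deg v>\Delta}\varphi(\deg v)\longrightarrow\mathbb E[\varphi(\deg o);\deg o>\Delta].$$

*(c) Almost surely $N$ has fewer than $t$ hubs.*

*(d) For fixed $K$, the components of $x_j-Y_j$ with at most $K$ vertices form $o(n_j)$ twin classes.*

**Proof.** For $D_j\ge s+2$, the $s$-ball in $x_j$ is a function of $B_{D_j}$. The same function gives the $s$-ball under $\mu$, unless an ordinary vertex within distance $s+1$ of $o$ has degree above $D_j$. This has probability tending to zero. To obtain disjoint balls, restrict to roots whose $2s$-ball has bounded size and choose greedily. This proves (a).

For (b), the view $B_{D_j}$ reveals every degree up to $D_j$, and $\varphi(D_j)D_j^{-3}\to0$.

If (c) failed, (a) would give $cn_j$ disjoint connected sets with at least $t$ neighbours in $Y_j$, contrary to Lemma 3.1. Part (d) also follows from Lemma 3.1, because a neighbourhood of size less than $t$ supports a bounded number of twin classes. ∎

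**Lemma 3.4.** *Let a piece $T$ be a subgraph of a graph or network $x$. Suppose that its ordinary vertices are ordinary in $x$, and that each of its hubs is a hub of $x$ or has degree above $r$ in $x$. Call an ordinary vertex of $T$ touched if it meets an edge of $x$ outside $T$. Then $B_r(T,v)=B_r(x,v)$ unless $U_r(v)$, computed in $T$, contains a touched vertex. Each touched vertex affects at most $r^r$ roots.*

**Proof.** Untouched vertices have the same edges in $T$ and in $x$. Induction along paths from $v$ shows that the two sets $U_r(v)$ agree, and hence so do the views. The last claim follows from the symmetry of $U_r$. ∎

### 3.2 Upper bound in Theorem 2.3

First let $\theta=1$, and suppose that $\mu(|N|\le K)>0$ for some $K$. Along an approximating sequence, at least $cn_j$ components fall into $o(n_j)$ twin classes. Twins can be permuted, so $n_j^{-1}\log|\operatorname{Aut}x_j|\to\infty$. Since $|\mathcal G_n|\le C^n$, both limits in the theorem are $-\infty$. From now on we assume that $\mu=\mu^\infty$ when $\theta=1$.

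Given parameters $K$ and $D$, we describe $x\in\mathcal G_n$ as follows. Let $Y$ be the set of vertices of degree above $D$. Call a component of $x-Y$ *small* if it has at most $K$ vertices.

1. If $\theta=0$, form $x'$ by keeping one member of each twin class of small components. Record $Y$, one vertex of each kept component, and the multiplicities. Let this take $A_0$ bits. If $\theta=1$, put $x'=x$ and $A_0=0$.
2. Divide $x'$ by Lemma 3.2. In each region $G$, every component of $G-Y$, with its edges in $G$ to $Y$, is a piece. List the types of these pieces, region by region. Let $m(T)$ be the number of pieces of type $T$, and let $M$ be the sum of their numbers of hubs.
3. Identify each piece with a fixed representative of its type. Number the vertices of each region accordingly, with the vertices of $Y$ last. Record the data of Lemma 3.2. For each region, also record its number of pieces, the colours of its vertices in $Y$, the edges among them, and the position of each hub of each piece.

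The list and the records determine $x$. The records take at most
$$A(x)=A_0+\big\lceil C\big(1+n/\sqrt K+|Y|+M\big)\log K\big\rceil$$
bits. There are at most $e^{S_0(m)}$ lists with counts $m$. We claim that
$$w_\theta\{x\in\mathcal G_n:m(x)=m,\ A(x)=A\}\le2^{A+1}e^{S_\theta(m)}.\tag{3.2}$$

For $\theta=0$ this is immediate. For $\theta=1$, each labelled graph admits $\prod_T|\operatorname{Aut}T|^{m(T)}$ choices of identifications in step 3. The list, the records and a labelling of the decoded graph determine both the labelled graph and these identifications. There are $n!$ labellings, and (3.2) follows.

**Lemma 3.5.** *For every $h'>h_\theta(\mu)$ there is a $K$ such that, along every approximating sequence and with $D=D_j$, eventually*
$$S_\theta(m(x_j))+A(x_j)\log2\le h'n_j.$$

**Proof.** Fix $K$, write $n=n_j$, and put $\delta_K=\mu(K<|N|<\infty)$.

The small components of $x'$ contain $o(n)$ vertices. This follows from Lemma 3.3(d) if $\theta=0$, and from Lemma 3.3(a) if $\theta=1$. Step 1 records $o(n)$ gaps and multiplicities with sum $O(n)$, so $A_0=o(n)$.

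Every piece either is a whole small component or has an ordinary vertex lying in several regions. Hence $\|m\|\le Cn/\sqrt K+o(n)$.

By Lemma 3.3(a) and (c), only $o(n)$ ordinary vertices lie in pieces with $t$ or more hubs. By (F1), they send $o(n)$ edges to $Y$. Since the pieces are edge-disjoint, $M\le t\|m\|+o(n)$. Therefore
$$A(x_j)\le Cn\frac{\log K}{\sqrt K}+o(n).\tag{3.3}$$

Write $m=m'+m''$, where $m'$ is the restriction of $m$ to admissible types. Whether a vertex lies in a copy of a non-admissible piece with at most $K$ vertices is determined by its $K$-ball. Under $\mu$, this happens almost surely only when $N$ is finite. So at most $\delta_Kn+o(n)$ ordinary vertices of $x'$ have this property. Allowing for repeated vertices and hubs gives
$$\sum_Tm''(T)v(T)\le\big(\delta_K+C/\sqrt K+o(1)\big)n.$$
Now $S_\theta(m)\le S_\theta(m')+S_\theta(m'')+\|m\|\log2$. With $\lambda=m'/n$, inequality (3.1) yields
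$$S_\theta(m)/n\le S_\theta(\lambda)+C\big(\delta_K+1/\sqrt K\big)+o(1).\tag{3.4}$$

Only vertices lying in several regions can be touched. Lemmas 3.3(a) and 3.4 therefore give, for fixed $r$,
$$\|\mu_\lambda-\mu^\infty\|_r\le2\delta_K+Cr^r/\sqrt K+o(1).$$

Choose $r$ so that the supremum in (1.2) is below $h'$. For large $K$, the dictionary $\lambda$ eventually competes in that supremum, and (3.3) and (3.4) finish the proof. ∎

For fixed $K$, the pair $(m,A)$ takes polynomially many values in $n$. Summing (3.2) and applying Lemma 3.5 proves the upper bound.

### 3.3 Lower bound in Theorem 2.3

We must assemble the pieces of a dictionary in many orders without leaving $\mathcal G$. The difficulty is that $\mathcal G$ need not even be closed under disjoint unions.

A *link* is a piece with numbered hubs and two ordinary vertices, its *entry* and *exit*, which may coincide. A *chain* is formed from links whose numbered hubs have the same colours. Hubs with equal numbers are identified, and each exit is joined to the next entry by an edge. A *bouquet* consists of copies of one piece with corresponding hubs identified, and no joining edges.

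**Lemma 3.6.** *Every admissible piece $T$ can be made into a link with the following property. For each $\ell$, with positive probability, the chain of $\ell$ copies of $T$ is a minor of $N$ in which the hubs are represented by hubs of the same colours.*

**Proof.** Work on the event that $N$ is infinite and $T$ embeds in it. Group the embeddings by their restriction to the hubs of $T$. By Lemma 3.3(c), there are finitely many groups.

The ordinary vertices covered by the finite groups form a finite set that does not depend on the root. This set is almost surely empty. Indeed, let every vertex divide a unit mass equally among its elements. The root sends at most one unit and receives either nothing or infinite mass, so (1.1) forces both sides to vanish.

Hence some group is infinite. By local finiteness, it contains infinitely many copies with disjoint ordinary parts. Contract each of these in the ordinary part of $N$, and apply (F4) to the contracted vertices.

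For a tooth in the interior of the ray, let the entry and exit be the ends of its two ray edges. For a tooth off the ray, let both be the end of the last edge of its path. Infinitely many teeth give the same pair of vertices of $T$. Contracting their paths and the intervening parts of the ray produces arbitrarily long chains. There are finitely many pairs, so one of them works with positive probability. ∎

We may assume that $h_\theta(\mu)>-\infty$. Fix $r_0$ and a small $\varepsilon>0$, and let $r\ge r_0^{r_0}/\varepsilon$. Choose a dictionary $\lambda$ that competes at level $r$ in (1.2) and has $S_\theta(\lambda)\ge h_\theta(\mu)-\varepsilon$.

By (1.1), the root of a finite network is uniform among its ordinary vertices. So there is a finitely supported $\lambda'$, carried by types that $N$ takes with positive probability, such that $\mu_{\lambda'}$ is within $\varepsilon$ of $\mu-\mu^\infty$ in total variation norm. If $\theta=1$, then $\lambda'=0$.

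Make the pieces of $\lambda$ into links by Lemma 3.6. Classify them by the colours of their hubs, by whether entry and exit coincide, and by their class in (F3), with the entry, exit and hubs as terminals. By Lemma 3.3(c), the number of classes is at most a constant $\kappa=\kappa(\mathcal G,\mathcal X)$, **however large the pieces are**. Choose a representative $T_\tau$ of each class $\tau$ that occurs.

For each $n$, the class $\mathcal G$ contains a graph made of

- a chain of $2n$ copies of each $T_\tau$, and
- a bouquet of $2n$ copies of each $F$ in the support of $\lambda'$,

where different chains and bouquets share only hubs. To see this, take an approximating sequence in $\mathcal G$. For large $j$, Lemmas 3.6 and 3.3(a) give disjoint balls containing the chains as minors. Lemma 3.3(a) and (d) give arbitrarily large twin classes of each $F$. So a graph of the required form is a minor of $x_j$.

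The number of hubs is at most a constant $b$ independent of $n$. Choose $a=1+O(\varepsilon)$ so that $a(\mu_\lambda+\mu_{\lambda'})$ has mass one, and put
$$m(T)=\lfloor a(n-b)\lambda(T)\rfloor,\qquad m_\tau=\sum_{T\in\tau}m(T).$$
Shorten chain $\tau$ to $m_\tau$ links, and the bouquet of $F$ to $\lfloor a(n-b)\lambda'(F)\rfloor$ copies. By (F3), we may replace the links of chain $\tau$, one at a time, by any arrangement containing $m(T)$ copies of each $T\in\tau$.

The result has $n-O(1)$ vertices. By keeping $O(1)$ of the discarded vertices as isolated vertices from the start, we obtain a graph $x\in\mathcal G_n$.

For large $n$, all hubs have degree above $r_0$. There are at most $2\|m\|\le4n/r$ touched vertices. Lemma 3.4 gives $\|L_x-\mu\|_{r_0}\le C\varepsilon+o(1)$. Thus $x\in\mathcal G_n(\mu,r_0)$ if $\varepsilon$ is small.

It remains to count these graphs. The number of arrangements is
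$$\frac{\prod_\tau m_\tau!}{\prod_Tm(T)!}\ \ge\ \kappa^{-\|m\|}\frac{\|m\|!}{\prod_Tm(T)!}.$$
Mark the joining edges. Give individual marks to the hubs, the added isolated vertices and the first entry of each chain. Different arrangements then give non-isomorphic marked graphs.

When $\theta=1$ there are no bouquets, and an automorphism of a marked graph preserves every link. So a marked graph has at most $\prod_T|\operatorname{Aut}T|^{m(T)}$ automorphisms. Finally, any graph in $\mathcal G_n$ admits at most $n^{O(1)}e^{Cn(\log r)/r}$ markings. Counting marked graphs, unlabelled or labelled, we obtain
$$\liminf_{n\to\infty}\tfrac1n\log w_\theta(\mathcal G_n(\mu,r_0))\ge aS_\theta(\lambda)-\frac{C\log r+2\log\kappa}{r}.$$
Letting $\varepsilon\to0$ completes the proof of Theorem 2.3. ∎

### 3.4 Derivation of Theorems 2.4 and 2.5

**Proof of Theorem 2.4.** The sets $\{\nu:\|\nu-\mu\|_r\le r^{-3}\}$ form a neighbourhood base at $\mu$. If $\mu\notin\mathcal M(\mathcal G)$, one of them contains no $L_x$ with $x\in\mathcal G$ large.

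Theorem 2.3 and compactness therefore give the large deviation bounds for the measures $w_\theta\{x\in\mathcal G_n:L_x\in\cdot\}$. They also show that $h_\theta$ is upper semicontinuous on $\mathcal M(\mathcal G)$; see [DZ, Theorem 4.1.11]. Since $\mathcal G$ contains all paths, the total masses lie between $1/2$ and $C^n$. Varadhan's lemma gives
$$\tfrac1n\log Z_n\to p(\beta),\qquad Z_n=\sum_{x\in\mathcal G_n}|\operatorname{Aut}x|^{-\theta}e^{n\beta\Psi(L_x)},$$
and (i) follows by tilting.

The function $p$ is convex, and $\Psi(\mu)$ is a subgradient at $\beta$ for every maximizer $\mu$. At a point of differentiability, (i) therefore implies that $\Psi(L_{X_n})\to p'(\beta)$ in probability. Since $(n!)^\theta Q_n(x)=e^{n\beta\Psi(L_x)}/Z_n$, this proves (ii). ∎

**Proof of Theorem 2.5.** The encoder computes the description of Section 3.2, with $\theta=0$, for all $D\le n$ and all $t,K\le\log\log n$ with $K\ge K_0(t)$. It abandons a value of $t$ if the separator algorithm finds a $K_t$ minor.

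A codeword contains the parameters, the records, the counts $m$, and the rank of the list among all lists with these counts [Cv]. The encoder sends the shortest such word, or the colours and adjacency matrix if there is none.

There are $n^{o(1)}$ possible types, and types and twins can be recognized by brute force. So encoding and decoding take polynomial time. For fixed $t$ and $K$, the length is at most $S_0(m)/\log2+A(x)+O(\log n)$. Lemma 3.5 gives the first claim.

For the converse, Theorem 2.3 provides $r_n\to\infty$ with $|\mathcal G_n(\mu,r_n)|\ge e^{nh(\mu)-o(n)}$. Take a member of this set with the longest codeword. ∎

### 3.5 Proof of Theorem 2.1(i)

Let $\Pi$ be a tiling with $\varepsilon=\partial\Pi$ small, and put $\lambda(T)=P_\Pi(T)/|T|$. By (1.1), the root is uniform in its tile, so $\mu_\lambda$ is the law of $(T(o),o)$. Every tile has an edge to another tile. Together with (1.1) and Lemma 3.4, this gives
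$$\|\lambda\|=\mathbb E|T(o)|^{-1}\le\varepsilon,\qquad\|\mu_\lambda-\mu\|_r\le2r^r\varepsilon.\tag{3.5}$$

*Remark.* These bounds use only stationarity. Consider a stationary infinite $K_t$-minor-free network with no hubs, finite mean degree and a hierarchy. The maximal members of size at most $k$, completed by singletons, give tilings with $\partial\Pi_k\to0$. Taking disjoint unions of tiles shows that its law is a limit of finite $K_t$-minor-free graphs.

For a finite set $\mathcal F$ of types,
$$\mathbb E[J_\Pi;T(o)\in\mathcal F]\le\sum_{T\in\mathcal F}\lambda(T)\log\frac1{\lambda(T)}\le S_0(\lambda1_{\mathcal F})+\varepsilon\log\frac1\varepsilon.$$
By (3.5), the dictionary $\lambda1_{\mathcal F}$ competes at any given level in (1.2), once $\varepsilon$ is small and $\mathcal F$ is large. Hence $\limsup_k\mathbb EJ_{\Pi_k}\le h(\mu)$.

For the reverse inequality, we transfer $\Pi$ to finite graphs and use its tiles to describe them.

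**Lemma 3.7.** *Let $(x_j,D_j)$ approximate $\mu$, let $\mathcal F$ be a finite set of types, and let $\delta>0$. For large $j$, the graph $x_j-Y_j$ contains disjoint connected sets of which at least $(\lambda(T)-\delta)n_j$ span a copy of $T$, for each $T\in\mathcal F$.*

**Proof.** We first construct a local rule for a coarse partition. Fix $\eta>0$ and $\Delta$, and start from the subgraph induced by the ordinary vertices of degree at most $\Delta$.

Call a connected set $A$ of remaining vertices a *candidate* if $|A|\le K$ and at most $\eta|A|$ edges join it to other remaining vertices. In each round, give the candidates independent uniform labels. Remove every candidate whose label is smallest among the candidates meeting it.

For $K$ large in terms of $\eta$ and $\Delta$, at least half of the remaining vertices of $x_j$ lie in candidates. To see this, apply Lemma 3.2 to the remaining graph and delete all edges at repeated vertices. The resulting components have at most $K$ vertices. Those that are not candidates contain at most a fraction $C\Delta/(\eta\sqrt K)$ of the vertices.

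Each candidate meets a bounded number of others, so each round removes a fixed fraction of the vertices in expectation. After a bounded number of rounds, the expected fraction left is at most $\eta/\Delta$. Let the *blocks* be the removed sets, with all other ordinary vertices as singletons.

Run the same rule on $N$, with labels independent of $\Pi$. This gives a tiling $\Pi'$, stationary jointly with $\Pi$. The rule is local. By Lemma 3.3, the frequency of blocks of type $F$ in $x_j$ converges in probability to $P_{\Pi'}(F)/|F|$. The same lemma gives $\partial\Pi'<\delta/2$ for suitable $\eta$ and $\Delta$.

Consider the family of $\Pi$-tiles contained in the $\Pi'$-block of $o$, conditioned on that block having type $F$. In every block of type $F$ in $x_j$, place an independent copy of this family. By (1.1) and the law of large numbers, the number of copies of $T$ per vertex converges to
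$$\frac1{|T|}\,\mathbb P\big(T(o)\cong T,\ T(o)\text{ lies in one block of }\Pi'\big)\ \ge\ \lambda(T)-\partial\Pi'.$$
Some realization therefore satisfies the lemma. ∎

Choose $\mathcal F$ in the support of $\lambda$ with $\mathbb E[1+\deg o;\,T(o)\notin\mathcal F]\le\varepsilon$, and then choose $\delta$ small. Let $n$ and $D$ be large, let $x\in\mathcal G_n(\mu,D)$, and let $Y$ be its set of vertices of degree above $D$.

By Lemma 3.7, we can place exactly $m(T)=\lfloor(\lambda(T)-\delta)n\rfloor$ tiles of each type $T\in\mathcal F$ in $x$. Comparing totals, using Lemma 3.3(a),(b) and (F1), shows that at most $C\varepsilon n$ vertices and $C\varepsilon n$ edges lie outside these pieces. Put
$$\Delta=\lceil1/\varepsilon\rceil,\qquad\zeta=\mathbb E[\deg o\log\deg o;\ \deg o>\Delta],\qquad\rho=\varepsilon+\zeta/\log\Delta.$$
Call a vertex outside $Y$ *heavy* if its degree exceeds $\Delta$. By Lemma 3.3(b),
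$$\sum_{v\text{ heavy}}\deg v\,\log\deg v\le(\zeta+\varepsilon)n.\tag{3.6}$$

Fix a rooted spanning tree on the ordinary part of each type in $\mathcal F$. In every tile, delete the tree edges at heavy vertices. Cut each remaining subtree into connected *cells* of at most $\Delta^2$ vertices, all but one of which have at least $\Delta$ vertices. This is done by repeatedly removing a lowest rooted subtree of size at least $\Delta$.

Each uncovered vertex and each vertex of $Y$ is also a cell. There are at most $C\rho n$ cells, and contracting them gives a $K_t$-minor-free graph $\Gamma$. The following data determine $x$.

1. The unlabelled graph $\Gamma$. We mark the cells containing tile roots, and mark the uncovered vertices and the vertices of $Y$ with their colours. There are $e^{C\rho n}$ possibilities.
2. The types of the tiles, in the order of their root cells. There are at most $e^{S_0(m)}$ possibilities.
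3. The set of tree edges joining different cells. There are at most $\Delta^{C\rho n}$ possibilities.
4. The positions in $\Gamma$ of the other cells of each tile, and of its hubs. Working outwards from the root, we specify each as a neighbour in $\Gamma$ of a cell already placed.
5. The edges outside the tiles. We give their number over each edge of $\Gamma$ and their endpoints within the cells. There are at most $\Delta^{C\rho n}$ possibilities.

Item 4 involves at most $C\rho n$ choices. A cell of a tile that contains no heavy vertex has at most $\Delta^3$ neighbours. A heavy vertex $v$ is a cell by itself, and is used in at most $\deg v$ choices, each with at most $\deg v$ options. By (3.6), the product of the numbers of options is at most $\Delta^{C\rho n}e^{(\zeta+\varepsilon)n}$. By Kraft's inequality, this also bounds the number of outcomes of item 4.

Gibbs' inequality gives $S_0(m)\le\sum_Tm(T)\log(1/P_\Pi(T))\le n\,\mathbb EJ_\Pi$. We have thus bounded $|\mathcal G_n(\mu,D)|$, and Theorem 2.3 yields
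$$h(\mu)\le\mathbb EJ_\Pi+C\Big(\varepsilon\log\frac1\varepsilon+\mathbb E\big[\deg o\log\deg o;\ \deg o>1/\varepsilon\big]\Big).$$
By the moment condition, the error tends to zero with $\varepsilon$. This proves (i). ∎

### 3.6 Proof of Theorem 2.1(ii) and (iii)

Write $h=h(\mu)$. Call a set $\mathcal B$ of types *negligible* if $P_{\Pi_k}(\mathcal B)\to0$ for every sequence of tilings with $\partial\Pi_k\to0$. For a piece $T$, let $L_T$ be the law of $(T,v)$ for a uniform ordinary vertex $v$.

**Lemma 3.8.** *Let $\mu$ be ergodic and $\delta>0$. There is a set $\mathcal A$ of types, with negligible complement, that has at most $e^{n(h+\delta)}$ members with $|T|=n$ for all large $n$.*

**Proof.** Let $\mathcal A$ consist of the pieces in $\mathcal G$ with fewer than $t$ hubs and $\|L_T-\mu\|_r\le r^{-3}/2$. Treating the hubs as ordinary vertices changes a bounded number of views. So, for large $r$, the counting bound follows from Theorem 2.3.

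Tiles lie in $\mathcal G$ and have fewer than $t$ hubs, by Lemma 3.3. Suppose that the complement of $\mathcal A$ is not negligible. Then there are a view $b$ and $c>0$ such that
$$\mathcal B=\{T:L_T(B_r=b)\ge\mu(B_r=b)+c\}$$
has probability at least $c$ along some sequence of tilings with vanishing boundary.

Let $\nu$ be a limit point of the law of $(T(o),o)$ conditioned on $\mathcal B$. It satisfies (1.1), and $\nu\le\mu/c$ by (3.5). Applying (1.1) to both measures shows that $d\nu/d\mu$ does not depend on the root. Ergodicity gives $\nu=\mu$, which contradicts $\nu(B_r=b)\ge\mu(B_r=b)+c$. ∎

**Proof of (ii).** For large $n_0$,
$$\mathbb P\big(J_{\Pi_k}>h+2\delta\big)\le P_{\Pi_k}(\mathcal A^c)+\mathbb P\big(|T(o)|<n_0\big)+\sum_{n\ge n_0}e^{-\delta n}.$$
The first two terms tend to zero, by Lemma 3.8 and (3.5). Moreover $\mathbb P(J_{\Pi_k}>s)\le\sum_{n\ge1}C^ne^{-sn}$, so the variables $J_{\Pi_k}$ are uniformly integrable. Hence $\mathbb E(J_{\Pi_k}-h)^+\to0$. Together with (i), this gives convergence in $L^1$. ∎

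**Lemma 3.9.** *If $\mathcal B$ is negligible then, for every hierarchy, almost surely $T_k\in\mathcal B$ for only finitely many $k$.*

**Proof.** Let $E$ be the event that every finite set of ordinary vertices lies in a member whose type is in $\mathcal B$. It does not depend on the root, and it contains the event that $T_k\in\mathcal B$ infinitely often.

On $E$, keep only the members with type in $\mathcal B$. Off $E$, keep all members. Let $\Pi_s$ consist of the maximal kept members of size at most $s$, completed by singletons. Since members are nested or disjoint, this is a tiling.

Dominated convergence gives $\partial\Pi_s\to0$. On $E$, the tile of $o$ has type in $\mathcal B$ for all large $s$. Therefore $\mathbb P(E)\le\liminf_sP_{\Pi_s}(\mathcal B)=0$. ∎

**Proof of (iii).** Since $|T_k|\ge k$, for large $k$ we have
$$\mathbb P\big(T_k\in\mathcal A,\ P_k(T_k)<e^{-|T_k|(h+2\delta)}\big)\le\sum_{n\ge k}e^{-\delta n}.\tag{3.7}$$
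This is summable in $k$. By Lemma 3.9, eventually $T_k\in\mathcal A$. So the upper limit in (iii) is almost surely at most $h+2\delta$.

For the lower limit, put
$$\mathcal B=\{T:P_k(T)>e^{-|T|(h-2\delta)}\text{ for some }k\le|T|\}.$$
This set has at most $ne^{n(h-2\delta)}$ members of size $n$. For any tiling $\Pi$, therefore,
$$P_\Pi(\mathcal B)\le\mathbb P(J_\Pi<h-\delta)+\mathbb P(|T(o)|<n_0)+\sum_{n\ge n_0}ne^{-\delta n}.$$
By (ii), $\mathcal B$ is negligible. Lemma 3.9 shows that the lower limit is almost surely at least $h-2\delta$. Let $\delta\to0$. ∎

### 3.7 Proof of Theorem 2.2

Put $p_0=1$. Choose $\ell_k$ to be a multiple of $p_{k-1}$, so large that $\ell_k\ge2^kp_{k-1}$ and $\psi(4^{\ell_k})\le2^{-k}\ell_k$. Put $\Delta_k=4^{\ell_k}$ and $p_k=\ell_k\Delta_k$.

Colour the line $\mathbb Z$ by independent fair bits. Independently, take nested periodic partitions of $\mathbb Z$ into intervals of lengths $p_k$, with uniform offsets. For $k\ge1$, an interval $I$ of level $k$ consists of $\Delta_k$ *segments* of length $\ell_k$. Add a vertex $z_I$ of a third colour, and join it to the left endpoint of each segment. Lower-level vertices fit between consecutive edges of $z_I$, so the graph is planar.

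Assign $z_I$ to the left endpoint of $I$, and each line vertex to itself. Bias the law by the number of vertices assigned to $0$, and choose the root uniformly among them. The resulting law $\mu$ is stationary. It is ergodic, because the product of an odometer and a Bernoulli shift is ergodic.

The added vertices contribute at most $\sum_k\psi(\Delta_k)/\ell_k<\infty$ to $\mathbb E[\deg o\,\psi(\deg o)]$. A line vertex has degree at least $k+2$ with probability $1/\ell_k\le2^{-k}$. So the required moment is finite.

Let $A_I$ consist of $I$ and all $z_J$ with $J\subset I$. Form $A'_I$ from $A_I$ by removing $A_J$ for the last interval $J$ of level $k-1$ in each segment. The sets $A_I$ and $A'_I$ form a hierarchy, so $\mu$ is a limit of planar graphs by the remark after (3.5). By the Borel–Cantelli lemma, the root lies in sets of both kinds at every large level.

The type of $A_I$ determines its $p_k$ bits up to reversal, and $|A_I|\le2p_k$. Along these members, the information per vertex therefore has lower limit at least $\frac12\log2$.

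In $A'_I$, the vertex $z_I$ carries $\Delta_k$ mutually non-adjacent branches of the same shape. The type records only the multiset of their bit strings. The number of possible types is thus at most
$$(\Delta_k+1)^{2^{\ell_k}}=e^{o(|A'_I|)}.$$
As in (3.7), the information per vertex tends to zero almost surely along these members. Hence the full sequence does not converge. ∎
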